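# Approximating from below the roots of time varying regression functions whose trend is an unknown formula of moderate growth

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that at each time $n$ we choose a level $X_n$ and observe, with error, the value at $X_n$ of a regression function $M_n$ having a single root $\theta_n$. When $\theta_n$ is the largest tolerable dose or load, we want $X_n$ to approach $\theta_n$ without exceeding it (Eichhorn and Zacks [8]). For a fixed root, Anbar [1] modified the Robbins–Monro procedure so that, almost surely (a.s.), it converges and lies above the root only finitely often. Isogai [12] carried this over to time varying regression functions, with an error of order $(n^{-1}\log\log n)^{1/2}$, under the condition $|\theta_{n+1}-\theta_n|=o(n^{-3/2}(\log\log n)^{1/2})$. That condition forces the roots to converge.

Roots which keep moving have been followed mainly by telling the procedure the form of the trend. Dupač [7] and Uosaki [18] correct each step by a known law of motion, and Ruppert [17] fits a trend from a given class. Without such information the error is usually bounded through the increments of $\theta_n$, as in Belitser and Serra [2]. For smooth finite-dimensional algorithms, Bianchin and Van Scoy [3] show that exact tracking requires a built-in model of the time variation. Unknown frequencies and linear recurrences have been treated in signal estimation and control (Ostrovskii [16], Li and Weiss [14]). These works do not consider approximation from one side.

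Our purpose is to show that the form of the trend need not be known, even for approximation from below. Assume that $0<K_1\le M_n(x)/(x-\theta_n)\le K_2$ and that the errors have variance at most $\sigma^2$. Let $\theta_n=f(n)+s(n)$. Here $f(t)$ is given by any finite formula built from $t$, real constants, the arithmetic operations, $\exp$ and $\log$, and $s$ is any finite sum of sinusoids with polynomial amplitudes. The formula, its length, its constants and the frequencies are all unknown. We construct **one** randomized procedure, depending only on $K_2$ and $\sigma$, with the following property. Whenever $\log(1+|f(t)|)=o(t/\log t)$, a.s. $X_n<\theta_n$ for all large $n$, and $\theta_n-X_n$ has the exact order
$$\Big(\frac{u'(n)}{u(n)}\log\log u(n)\Big)^{1/2},\qquad u(t)=t+|f(t)|.$$
For every formula of polynomial growth this is $(n^{-1}\log\log n)^{1/2}$, the same order as for a root at rest.

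For linear regression functions with normal errors we also prove a converse. Neither the rate nor the growth condition can be improved, even for two-sided approximation of a trend which is known up to a constant factor. Our results concern orders of magnitude. Unlike [12] we obtain no exact constant, the time from which $X_n<\theta_n$ depends on the trend and on chance, and the procedure is not offered as a practical algorithm.

Trying countably many hypotheses in turn is an old device; see Cover [4], Mårtensson [15], and Wu and Santhanam [20]. Two further difficulties arise here. First, the constants in a formula are real and enter nonlinearly, and the result is to hold for all their values. Lemma 2.2 deals with this by means of o-minimal geometry. Secondly, a small overshoot cannot be observed, so the procedure may settle on a wrong formula, and it must stay below the root even then.

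Section 2 contains the definitions, the procedure and the auxiliary results. The main theorems and their corollaries are proved in Section 3.

## 2. Preliminaries and auxiliary results

We write $\log_2t=\log\log t$, and $a\asymp b$ if $a/b$ eventually stays between two positive constants.

ASSUMPTION. (i) For each $n$ and $x\in\mathbb R$, $Y_n(x)$ is a random variable whose distribution depends measurably on $x$, with mean $M_n(x)$ and variance at most $\sigma^2$.

(ii) $M_n(\theta_n)=0$, and there are constants $0<K_1\le K_2$ such that
$$K_1\le M_n(x)/(x-\theta_n)\le K_2\qquad\text{for all }n\text{ and all }x\ne\theta_n.\tag{2.1}$$

A *procedure* chooses $X_n$ as a measurable function of $y_1,\dots,y_{n-1}$ and of independent random numbers. Given the past, $y_n$ has the distribution of $Y_n(x)$ at $x=X_n$. Put $v_n=y_n-M_n(X_n)$. After dividing the observations by $K_2$ we may suppose that $K_2=1$, and we then write $\kappa=K_1$.

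Let $[y]_\ell=\max\{-\ell,\min\{\ell,y\}\}$, where $\ell\ge2$. If $y$ has variance at most $\sigma^2$, then so has $[y]_\ell$, and for $|\mu|\le1$
$$E[y]\ge\mu\quad\text{implies}\quad E\big[[y]_\ell\big]\ge\mu-\sigma^2/(2\ell).\tag{2.2}$$
Indeed, with $v=y-E[y]$ we have $[y]_\ell\ge\mu+v-(|v|-\ell/2)_+\ge\mu+v-v^2/(2\ell)$. The same applies to $-y$.

We next make the word "formula" precise. Fix an o-minimal structure obtained from $(\mathbb R,<,+,\cdot,\exp)$ by adding at most countably many functions. A set or function is *definable* if it is described by a first-order formula of the structure with real constants, and *0-definable* if rational constants suffice. There are only countably many 0-definable sets. *O-minimal* means that every definable subset of $\mathbb R$ is a finite union of points and intervals. By Wilkie [19], $(\mathbb R,<,+,\cdot,\exp)$ itself is o-minimal, and this case covers all the formulas of Section 1. We use the following facts; for (D1) and (D2) see [5].

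(D1) A definable function on a half-line is eventually monotone and $C^p$, for any given $p$. Derivatives and inverses of definable functions are definable. Thus the limits in l'Hôpital's rule always exist in $[-\infty,\infty]$. In particular, the derivative of a bounded definable function tends to zero.

(D2) $C^p$ cell decomposition and definable choice hold, and give 0-definable objects from 0-definable data. The finite sets in a definable family have bounded cardinality.

(D3) (Kurdyka and Parusiński [13].) Every definable subset of $\mathbb R^d\times\mathbb R$ is a finite union of definable sets $S$ with the following property. Any two points $z,z'$ of a fibre $S_x\subset\mathbb R^d$ are joined in $S_x$ by an arc of length at most $c_d|z-z'|$, where $c_d$ depends only on $d$.

Call $a^*\in\mathbb R^d$ *generic* if it is an interior point of every 0-definable set containing it.

(D4) If $a^*$ is generic, $S$ is 0-definable and $(a^*,x)\in S$ for all large $x$, then $S\supset U\times[x_0,\infty)$ for some neighbourhood $U$ of $a^*$ and some $x_0$.

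To obtain (D4), apply the definition to $\{a:(a,x)\in S\text{ for all }x\ge x_0\}$ with a large integer $x_0$.

A *trend* is a definable function $f$ on $[1,\infty)$. For large $t$ put
$$u(t)=t+|f(t)|,\qquad h(t)=\frac{u(t)}{u'(t)},\qquad r(t)=\Big(\frac{\log_2u(t)}{h(t)}\Big)^{1/2}.\tag{2.3}$$
By (D1),
$$\lim u'\ge1,\qquad \lim h'=\lim\frac{h(t)}t=\lim\frac{\log t}{\log u(t)}\in[0,1].\tag{2.4}$$
Hence $r(t)\ge t^{-1/2}$ eventually, and $r(t)\asymp(t^{-1}\log_2t)^{1/2}$ if $f$ has at most polynomial growth. Adding a bounded definable function to $u$ changes $h$ and $r$ only by factors $1+o(1)$.

We call $f$ *moderate* if $\log u(t)=o(t/\log t)$, or equivalently, by (D1), if $h(t)/\log t\to\infty$. In that case $r\to0$. Otherwise $h=O(\log t)$ and $\log_2u\ge\frac12\log t$ eventually, so $r$ is bounded away from zero.

A *seasonal sequence* is a real sequence $s(n)=\sum_\lambda P_\lambda(n)e^{i\lambda n}$, where $\lambda$ runs over a finite, possibly empty, set of frequencies in $(-\pi,\pi]\setminus\{0\}$ and the $P_\lambda$ are nonzero complex polynomials.

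**LEMMA 2.1.** *For $d\ge1$ and $c>0$ there are $\eta>0$ and $C_1$ with the following property. Let $\chi$ be a complex $C^d$ function on $[-1,1]$ with $|\chi^{(d)}|\le c\sum_{j<d}|\chi^{(j)}|$. Let $S\subset[-1,1]$ come within $\eta$ of every point of some subinterval of length $1/40$. Then*
$$\max_{[-1,1]}(|\chi|+|\chi'|)\le C_1\sup_S|\chi|.$$

PROOF. Suppose that $\chi_k$ is a counterexample for $\eta=1/k$ and $C_1=k$. Normalize it by $\max\sum_{j<d}|\chi_k^{(j)}|=1$. The derivatives up to order $d$ are then uniformly bounded. So a subsequence converges in $C^{d-1}$ to a function which vanishes on an interval. But Gronwall's inequality bounds $\sum_{j<d}|\chi_k^{(j)}|$ below, everywhere on $[-1,1]$, by a positive constant independent of $k$. This is a contradiction. ∎

The next lemma places a definable function, up to a negligible error, in one of countably many families whose differences satisfy such an inequality.

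**LEMMA 2.2.** *Let $\tau$ be definable, with $|\tau(x)|\le e^x$ for large $x$. There are $d\ge0$, a 0-definable function $(a,x)\mapsto\tau_a(x)$ on $\mathbb R^d\times\mathbb R$ and a generic point $a^*$ such that*
$$\tau_{a^*}(x)=\tau(x)+O(e^{-3x}).\tag{2.2.1}$$
*Moreover, for some neighbourhood $U$ of $a^*$ and some $x_0$ and $c$, this function is $C^{d+2}$ on $U\times[x_0,\infty)$, it satisfies $|\partial\tau_a(x)/\partial a_i|\le e^{2x}$ there, and*
$$|(\tau_b-\tau_a)^{(d)}(x)|\le c\sum_{j<d}|(\tau_b-\tau_a)^{(j)}(x)|\qquad(a,b\in U,\ x\ge x_0).\tag{2.2.2}$$

PROOF. Every definable function belongs to a 0-definable family. Among all 0-definable families and points satisfying (2.2.1), take one with $d$ least. The case $d=0$ is trivial, so let $d\ge1$. Below we shrink $U$ and increase $x_0$ finitely often, keeping $U$ an open box with rational vertices and $x_0$ an integer.

The point $a^*$ is generic. Otherwise it would lie in a 0-definable cell which is not open. One of its coordinates would then be a 0-definable function of the others, and $d$ could be lowered. Consequently, in a 0-definable $C^{d+2}$ cell decomposition for $\tau_a(x)$, the highest cell over $a^*$ is open. This gives the smoothness.

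If $|\partial\tau_a(x)/\partial a_i|>e^{2x}$ at $a^*$ for all large $x$, then by (D4) this inequality and $|\tau_a(x)|\le2e^x$ both hold on $U\times[x_0,\infty)$. That contradicts the mean value theorem. So the asserted bound holds eventually at $a^*$, and by (D4) on $U\times[x_0,\infty)$.

For $v\in\mathbb R^d$ put $w_{a,v}(x)=\sum_iv_i\,\partial\tau_a(x)/\partial a_i$. We claim that $w_{a^*,v}$ is not $O(e^{-3x})$ when $v\neq0$. Suppose it is, say with $v_1=1$. For suitable integers $c_1$ and $x_0$, the 0-definable set
$$\{a:\text{ for some }v\text{ with }v_1=1,\ |w_{a,v}(x)|\le c_1e^{-3x}\text{ for all }x\ge x_0\}$$
contains $a^*$. Choose $v=v(a)$ on it in a 0-definable way. By genericity this vector field is defined and $C^1$ near $a^*$. Along a short piece of its integral curve through $a^*$, the first coordinate moves with unit speed, while $\tau_a(x)$ changes by $O(e^{-3x})$. So (2.2.1) holds at a point with rational first coordinate. This contradicts the minimality of $d$ and proves the claim.

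Thus the germs at infinity of the $w_{a^*,v}$ form a $d$-dimensional space $V$. Each nonzero $w\in V$ has $\log|w(x)|=O(x)$, so $w'/w$ has a finite limit. We show by induction that any $d$-dimensional space of definable germs with this last property is annihilated by an operator $(D-p_d)\cdots(D-p_1)$, where $D=d/dx$ and the $p_i$ are bounded and definable.

Take $w_1\in V$ of fastest growth and put $p_1=w_1'/w_1$. The $w\in V$ with $q=w/w_1\to0$ form a subspace of dimension $d-1$. For nonzero $w$ in it, $(D-p_1)w=w_1q'$ is nonzero, and $\lim q''/q'=\lim q'/q$ is finite by (D1). So $(D-p_1)V$ has dimension $d-1$ and the same property, and the induction goes through.

The expanded operator has bounded coefficients by (D1). Hence, for an integer $c_2$,
$$|w_{a,v}^{(d)}(x)|\le c_2\sum_{j<d}|w_{a,v}^{(j)}(x)|\qquad\text{for all }v\tag{2.2.3}$$
when $a=a^*$ and $x\ge x_0$. By Gronwall's inequality the right side does not vanish when $v\ne0$. By (D4) both statements hold on $U\times[x_0,\infty)$. In particular $\Psi_x(a)=(\tau_a^{(j)}(x))_{j<d}$ is a local diffeomorphism on $U$.

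The fibres of $\Psi_x$ are discrete, hence finite and of bounded size. Classify the pairs $(a,x)$ by the lexicographic rank of $a$ in its fibre. One of these finitely many 0-definable classes contains $(a^*,x)$ for all large $x$, so by (D4) we may assume that $\Psi_x$ is injective. Then $\tau_a^{(d)}(x)=\Phi_x(\Psi_x(a))$, where $\Phi_x$ is $C^1$ on the open set $\Psi_x(U)$. By (2.2.3) its partial derivatives are bounded by $c_2$.

Apply (D3) to the family $\Psi_x(U)$ and integrate along the arcs. We find that $U\times[x_0,\infty)$ is a finite union of definable sets $S_l$ such that the inequality in (2.2.2) holds, with an integer $c$, whenever $(a,x)$ and $(b,x)$ lie in the same $S_l$. This statement is a 0-definable condition on the real constants used to define the $S_l$. By definable choice the $S_l$ can therefore be taken 0-definable. One of them contains $(a^*,x)$ for all large $x$, and (D4) gives (2.2.2). ∎

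We now describe the hypotheses which the procedure will try. Consider a family $\mathcal G$ of sequences
$$g(n)=\varepsilon\,(u_g(n)-n)+s_g(n),\qquad n\ge C/2,$$
indexed by a compact box in a Euclidean space. Here $C\ge100$ is an integer, $\varepsilon=\pm1$, $u_g$ is a definable $C^2$ function, and $s_g$ is seasonal with at most $C$ frequencies. The frequencies and the values of $g,u_g,u_g'$ depend continuously on the index, and we identify members with their indices. Define $h_g$ and $r_g$ from $u_g$ as in (2.3), and put
$$\|w\|_{n,L}=\frac1L\sum_{n-L\le m<n}\min\{1,|w(m)|\}.$$

For $G\in\mathcal G$ let $I(G,n)$ be the block of $L'=\lfloor h_G(n)/16\rfloor$ consecutive integers beginning with $n$. Let $Z(G,n)$ be the set of functions on this block of the form
$$\operatorname{Re}\sum_\lambda z_\lambda(m)e^{i\lambda m},\qquad\sum_\lambda\max_m|z_\lambda(m)|\le1,\quad|z_\lambda(m+1)-z_\lambda(m)|\le1/L',$$
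where $\lambda$ runs over $0$ and the frequencies of $s_G$. This set is convex and symmetric and contains the constant $1$. Approximating the $z_\lambda$ by step functions with values in a grid, we obtain for each $\eta>0$ a uniform $\eta$-net for it. The net consists of at most $N(\eta,C)$ functions, all bounded by $1$, where $N(\eta,C)$ does not depend on $G$ or $n$.

We call $\mathcal G$ a *model with constant $C$* if the following hold.

(M1) Each member has $h_g(t)/\log t\to\infty$, and for $t\ge C/2$
$$t-1\le u_g(t)\le e^{t/\log t},\qquad300\log t\le h_g(t)\le2t,\qquad0\le h_g'(t)\le2.$$

(M2) For $n\ge C$ there are at most $\exp(Cn/\log n)$ members such that every member is within $1/n$ of one of them throughout $[n,3n)$.

(M3) Let $g,G\in\mathcal G$ and $n\ge C$, and let $L$ be an integer with $h_G(n)/40\le L\le h_G(n)/8$. If $\|g-G\|_{n,L}\le\Delta$ with $0<\Delta\le1/C$, then $u_g(n)/u_G(n)$ and $h_g(n)/h_G(n)$ lie in $[1/2,2]$, and $g-G\in C\Delta\,Z(G,n)$ on $I(G,n)$.

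A model remains a model when its constant is increased.

**PROPOSITION 2.3.** *There is a countable collection of models such that, for every moderate trend $f$ and every seasonal sequence $s$, one of them has a member $g$ with $g(n)=f(n)+s(n)+O(n^{-2})$ and $r_g\sim r$.*

PROOF. For given $f$ and $s$ we construct a model specified by a 0-definable function and finitely many rational numbers. Only countably many models can arise in this way.

Let $\varepsilon=\pm1$ satisfy $|f|=\varepsilon f$ eventually, and let $\tau$ be the inverse function of $\log u$. Then $0\le\tau(x)\le e^x$ and $\tau'=h\circ\tau\ge1$ for large $x$. Apply Lemma 2.2 and define $u_a$ by $\tau_a(\log u_a(t))=t$. From (2.2.1) we get $u_{a^*}=u(1+O(u^{-3}))=u+O(t^{-2})$. By (2.4), $u_{a^*}$ satisfies (M1) for large $t$, and its rate is asymptotic to $r$. The conditions in (M1), and the conditions $\tau_a'>0$ and $\tau_a\to\infty$, are 0-definable. By (D4) they hold, beyond a common starting point, for all $a$ in a closed rational box around $a^*$.

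In $s$ we keep fixed the number of frequencies, the degrees, and the frequency $\pi$ if it occurs. We let the other frequencies and the coefficients vary in small closed rational boxes, keeping the sequence real. The boxes can be taken so small that the points $e^{i\lambda}$ range over disjoint arcs of length less than $1/10$ which avoid $1$. We can also arrange that corresponding polynomials of any two members satisfy
$$|P_\lambda(m)|\ge c_0>0,\qquad|\tilde P_\lambda(m)/P_\lambda(m)-1|\le1/4\tag{2.3.1}$$
for all $m$ beyond a fixed point. Together with the $u_a$ this defines $\mathcal G$.

Since $|\partial u_a/\partial a_i|\le u_a^3$, the members are Lipschitz in their index on $[n,3n)$ with constant $\exp(O(n/\log n))$. A grid of indices gives (M2).

It remains to prove (M3). Write $h=h_G(n)$ and $J=[n-h/8,n+h/8]$. Let $\eta\le1/10$ be small enough for the two applications of Lemma 2.1 below, in which $d$ and $c$ depend only on the family. The constants $C_2,C_3,\dots$ and those in $O(\cdot)$ depend only on the family and $\eta$. The constant $C$ is chosen last, so $n$ and $h$ are as large, and $\Delta$ is as small, as we need.

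*Separation of the components.* Use tildes for the data of $g$, and put $\nu=\tilde\lambda-\lambda$. Then
$$g(m)-G(m)=\varphi(m)+\sum_{\lambda\neq0} z_\lambda(m)e^{i\lambda m},$$
where $\varphi=\varepsilon(u_g-u_G)$ and $z_\lambda(t)=\tilde P_\lambda(t)e^{i\nu t}-P_\lambda(t)$. Let $p$ exceed all the degrees, and put
$$A_0(y)=y-1,\qquad A_\lambda(y)=(y-e^{i\lambda})^p(y-e^{i\tilde\lambda})^p.$$
These polynomials are pairwise coprime. Let $q$ be the sum of their degrees. For each $\lambda$, including $0$, there is a unique polynomial $Q_\lambda$ of degree less than $q$ which is $1$ modulo $A_\lambda$ and $0$ modulo the others. Its coefficients are continuous in $(g,G)$ and hence bounded. If $T$ is the forward shift, then $Q_0(1)=1$ and
$$Q_0(T)(g-G)=Q_0(T)\varphi,\qquad Q_\lambda(T)(g-G)=z_\lambda(m)e^{i\lambda m}+Q_\lambda(T)\varphi\quad(\lambda\ne0).\tag{2.3.2}$$

Call an integer $m\in[n-L,n-q)$ *good* if $|g-G|\le(q+1)\Delta/\eta$ at $m,\dots,m+q$. By Markov's inequality at most $\eta L+q\le2\eta L$ integers of $[n-L,n)$ are not good. So each point of $[n-L,n]$ is within $3\eta L$ of a good one. By (2.3.2),
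$$|\varphi(m)|\le C_2\Delta+C_2\max_{[m,m+q]}|\varphi'|\qquad\text{for good }m.\tag{2.3.3}$$

*The trend component.* If $d=0$ then $\varphi=0$, so suppose $d\ge1$. Let $\Delta_1$ be the maximum of $|\varphi|$ over the good integers, and put $\rho=\Delta_1/u_G(n)$. Write $x(t)=\log u_G(t)$ and $\tilde x(t)=\log u_g(t)$, with inverse functions $\tau_G$ and $\tau_g$. By (M1), $3h/4\le h_G\le5h/4$ and $|x(t)-x(n)|\le1/6$ on $J$. Also by (M1), the maximum in (2.3.3) is $O\big((u_G(m)+|\varphi(m)|)/\log n\big)$. Hence $\rho=O(1/\log n)$.

We have $\tau_G'=h_G\circ\tau_G$ and $0\le\tau_G''\le2\tau_G'$. Therefore $e^{-2}h\le\tau_G'\le e^2h$ and $\tau_G''=O(h)$ on $\Xi=[x(n)-1,x(n)+1]$. Put $\chi=\tau_g-\tau_G$. For good $m$ we have $\tilde x(m)=x(m)+O(\rho)$, and so
$$\chi(\tilde x(m))=\tau_G(x(m))-\tau_G(\tilde x(m))=O(h\rho).$$
The interval $x([n-L,n])$ has length at least $1/40$, and each of its points is within $\eta/2+O(\rho)\le\eta$ of such a point $\tilde x(m)$. By (2.2.2) and Lemma 2.1, $\chi$ and $\chi'$ are $O(h\rho)$ on $\Xi$.

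In particular $\tau_g'\ge h/10$ on $\Xi$. For $t\in J$ the relation $\tau_g(x(t))=t+O(h\rho)$ now gives
$$\tilde x(t)=x(t)+O(\rho),\qquad h_g(t)=\tau_g'(\tilde x(t))=h_G(t)+O(h\rho).$$
Thus $u_g/u_G$, $h_g/h_G$ and $u_g'/u_G'$ are all $1+O(\rho)$ on $J$. This proves the ratio bounds in (M3) and shows that $|\varphi|+h|\varphi'|=O(\Delta_1)$ on $J$. Inserting this in (2.3.3), we get $\Delta_1\le C_2\Delta+O(\Delta_1/h)$. Consequently
$$|\varphi|+h|\varphi'|\le C_3\Delta\qquad\text{on }J.\tag{2.3.4}$$

*The seasonal components.* By (2.3.2) and (2.3.4), $|z_\lambda(m)|\le C_4\Delta$ for good $m$. With (2.3.1) this gives $|e^{i\nu m}-1|\le1/2$ for good $m$. Now $|\nu|\le1/10$, so $|\nu|L\ge100$ would imply $\cos\nu m\le0$ for at least a quarter of the integers in $[n-L,n)$. Hence $|\nu|L<100$ and $|\nu|h\le4000$.

The function $y\mapsto z_\lambda(n+hy)$ is annihilated by $D^p(D-i\nu h)^p$. Lemma 2.1 therefore yields $|z_\lambda|+h|z_\lambda'|\le C_5\Delta$ on $J$. Together with (2.3.4), and with $z_0=\varphi$, this gives (M3) for large $C$. ∎

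**The procedure.** List the models of Proposition 2.3 so that each occurs infinitely often with each sufficiently large constant. The procedure runs in *stages*, one for each entry of the list. When a stage is abandoned the next one begins. For a model $\mathcal G$ with constant $C$ put
$$R=4C^2,\qquad\delta_0=\frac1{12R},\qquad N=N\Big(\frac1{80R},C\Big),\qquad B=17N(1+\sigma^2)^{1/2}.$$
Use the level $0$, if necessary, until the current time $n_0$ is at least $C$. Ties below are broken by a fixed order.

*Search.* This is a variant of Horstein's bisection [11]. Draw $n_1$ uniformly from $\{2n_0+1,\dots,3n_0\}$, and put $\ell=2(\log n_0)^{1/4}$. Give equal weights $\pi_\gamma$, of total mass one, to the members $\gamma$ provided by (M2) for $n=n_0$.

For $n_0\le m<n_1$, let $X_m$ be a weighted median of the values $\gamma(m)$. We can then choose $e_\gamma\in[-1,1]$ with $\sum\pi_\gamma e_\gamma=0$, and with $e_\gamma=\operatorname{sign}(\gamma(m)-X_m)$ whenever $\gamma(m)\ne X_m$. After observing $y_m$, multiply $\pi_\gamma$ by $1-\ell^{-3}e_\gamma[y_m]_\ell$. The total mass remains one. At the end put
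$$\mathcal G_1=\{g\in\mathcal G:\|X-g\|_{n_1,L}\le C\delta_0\text{ for all }L\le n_0\}.$$

*Blocks.* For $k=1,2,\dots$, abandon the stage if the compact set $\mathcal G_k$ is empty. Otherwise let $G_k$ be its lexicographically first member, and put
$$I_k=I(G_k,n_k),\qquad Z_k=Z(G_k,n_k),\qquad L_k=|I_k|,\qquad n_{k+1}=n_k+L_k,$$
$$\delta_k=\max\{\delta_{k-1}/2,\ Br_{G_k}(n_k)\},\qquad\ell_k=(2+\sigma^2)/\delta_k.$$
Abandon the stage if $\delta_k>\delta_0$. Otherwise block $k$ is started. Its *candidates* are the at most $N$ functions
$$\gamma=G_k-\delta_k/2+10R\delta_k\zeta,$$
where $\zeta$ runs over the $1/(80R)$-net of $Z_k$. Each has score zero initially.

At time $m\in I_k$, select the remaining candidate with the least value $\gamma(m)$. Abandon the stage if none remains or if $\gamma(m)>G_k(m)+R\delta_k$. Otherwise put $X_m=\gamma(m)$ and add $-[y_m]_{\ell_k}-2\delta_k$ to the score of $\gamma$. Remove $\gamma$ if its score exceeds $\delta_kL_k/N$. At the end of the block put
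$$\mathcal G_{k+1}=\{g\in\mathcal G_k:\|X-g\|_{n_{k+1},L_k}\le C\delta_k\}.$$

*Frequency test.* Write $\delta(m)=\delta_k$ for $m\in I_k$. At each time $n\ge2n_1$ which is a power of $2$, abandon the stage if
$$\sup_\omega\Big|\sum_{n/2\le m<n}y_me^{i\omega m}\Big|>n^{4/5}+12R\sum_{n/2\le m<n}\delta(m).$$

The procedure does not use $\kappa$. By construction,
$$\text{for each }w\in G_k+10R\delta_kZ_k,\text{ some candidate is within }\delta_k/8\text{ of }w-\delta_k/2\text{ on }I_k.\tag{2.5}$$

Consider the variables $[y_m]_{\ell_k}$ minus their conditional means, and their partial sums over the times at which a given candidate is used. Call block $k$ *quiet* if all these partial sums, for all candidates, have modulus at most $\delta_kL_k/N$.

**LEMMA 2.4.** *If block $k$ is started and $g\in\mathcal G_k$, then*
$$g-G_k\in R\delta_kZ_k,\qquad\frac12\le\frac{h_g(n_k)}{h_{G_k}(n_k)}\le2,\qquad\frac13\le\frac{r_g(m)}{r_{G_k}(n_k)}\le3\quad(m\in I_k).\tag{2.4.1}$$
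*Given the past at the beginning of a stage, the expected number of its blocks which are not quiet is $O(N/\log n_0)$. In a quiet block the following hold.*

(a) *A candidate with $\gamma(m)\ge\theta_m-\delta_k$ on $I_k$ is never removed.*

(b) *If the block is completed and $|X_m-\theta_m|\le1$ on $I_k$, then $-\sum_{m\in I_k}M_m(X_m)\le6\delta_kL_k$.*

PROOF. We show by induction that (M3) applies to $g$, $G_k$ and $n_k$, with $\Delta=4C\delta_k$. Note that $2C\delta_{k-1}\le\Delta\le1/C$. For $k=1$ any integer $L$ allowed in (M3) will do, since $L\le n_1/4\le n_0$.

Suppose that (M3) applies at step $k$. By (M1), every $g\in\mathcal G_k$ has $1/2\le h_g(t)/h_{G_k}(n_k)\le17/8$ on $[n_k,n_{k+1}]$. Also $1/17\le L_k/h_{G_k}(n_k)\le1/16$. Hence
$$1/40\le L_k/h_g(t)\le1/8\qquad(n_k\le t\le n_{k+1}).$$
Taking $g=G_{k+1}$, we see that (M3) applies at step $k+1$ with $L=L_k$. We also see that $\log u_g$ increases over the block by an amount between $1/40$ and $1/8$. This proves (2.4.1). Since $G_k\in\mathcal G_j$ for $j\le k$, it also gives
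$$\log u_{G_k}(n_k)\ge\log n_0+(k-1)/40.\tag{2.4.2}$$

We use Freedman's inequality [10]. A martingale starting from zero, with increments bounded by $c$ and total conditional variance at most $V$, reaches $x>0$ with probability at most $\exp\{-x^2/(2cx+2V)\}$. Take $c=2\ell_k$, $V=\sigma^2L_k$ and $x=\delta_kL_k/N$. As $\delta_k^2L_k\ge B^2\log_2u_{G_k}(n_k)/17$, the conditional probability that the block is not quiet is at most
$$2N\exp\Big\{-\frac{\delta_k^2L_k}{8N^2(1+\sigma^2)}\Big\}\le\frac{2N}{(\log u_{G_k}(n_k))^2}.$$
By (2.4.2) the sum over $k$ is $O(N/\log n_0)$.

Whenever the candidate in (a) is used, $-M_m(X_m)\le\delta_k$. By (2.2) the increment of its score then has negative conditional mean. So in a quiet block its score never exceeds $\delta_kL_k/N$.

For (b), each final score is at most $\delta_kL_k/N+\ell_k$, and $N\ell_k\le\delta_kL_k$. Adding the scores gives $-\sum[y_m]_{\ell_k}\le4\delta_kL_k$. Passing to conditional means costs at most $\delta_kL_k$, and by (2.2) removing the truncation costs at most $\delta_kL_k/2$. ∎

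**LEMMA 2.5.** *Let $n\geq 2$ be a power of $2$. Given the past before time $n/2$, the inequality*
$$\sup_\omega\Big|\sum_{n/2\le m<n}v_me^{i\omega m}\Big|\le n^{4/5}\tag{2.5.1}$$
*fails with probability at most $3\sigma^2n^{-1/10}$.*

PROOF. The square of the left side is at most $\sum v_m^2+2\sum_{l\ge1}|\sum_mv_mv_{m+l}|$. For fixed $l$ the products $v_mv_{m+l}$ are martingale differences with second moments at most $\sigma^4$. So this square has expectation at most $3\sigma^2n^{3/2}$, and Markov's inequality applies. ∎

**LEMMA 2.6.** *Let a model with constant $C\ge7/\kappa$ have a member $g$ with $\theta_n=g(n)+o(r_g(n))$. If $n_0$ is large enough, then, whatever the past, a stage using this model is never abandoned with conditional probability at least $1/2$.*

PROOF. We may imagine that the search is run on all of $[n_0,3n_0)$ and that $n_1$ is drawn independently. Let $\gamma$ be a member used in the search which is within $1/n_0$ of $g$. Then $\alpha=\max_{[n_0,3n_0)}|\gamma(m)-\theta_m|\to0$ as $n_0\to\infty$. The weight of $\gamma$ never exceeds one. From (M2) and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
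$$-\sum_me_\gamma[y_m]_\ell\le\frac{Cn_0\ell^3}{\log n_0}+\frac{2n_0}\ell=o(n_0).$$

If $|\theta_m-X_m|>\alpha$, then $e_\gamma=\operatorname{sign}(\theta_m-X_m)$. Otherwise $|M_m(X_m)|\le\alpha$. In both cases (2.2) shows that $-e_\gamma[y_m]_\ell$ has conditional mean at least
$$\kappa\min\{1,|\theta_m-X_m|\}-2\alpha-\sigma^2/(2\ell).$$
Hence $W=\sum_m\min\{1,|X_m-g(m)|\}$ has expectation $o(n_0)$.

At most $W/(C\delta_0)$ values of $n_1$ give $g\notin\mathcal G_1$. To see this, take the largest such value and a window $[n_1-L,n_1)$ which violates the condition, and repeat among the values not exceeding $n_1-L$. The windows obtained are disjoint, and their total length bounds the number of such values. Thus $P(g\in\mathcal G_1)\to1$. By Lemmas 2.4 and 2.5, with probability tending to one all blocks are also quiet and (2.5.1) holds for all powers of two $n\ge2n_0$. We work on this event.

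Suppose that $g\in\mathcal G_k$. The induction in Lemma 2.4 can be run with $\Delta=2C\delta_{k-1}$ at its last step, so the bounds on $r_g/r_{G_k}$ in (2.4.1) hold before $\delta_k$ is tested. Since $r_g\to0$, they give $\delta_k\le\delta_0$ and $|\theta_m-g(m)|\le\delta_k/8$ on $I_k$, provided that $n_0$ is large. So the block is started. By (2.4.1) and (2.5) there is a candidate with
$$\theta_m-\delta_k\le\gamma(m)\le\theta_m,\qquad\gamma(m)\le g(m)\le G_k(m)+R\delta_k.$$
By Lemma 2.4(a) it is never removed. Hence the selection of a candidate never ends the stage, and $0\le\theta_m-X_m\le12R\delta_k\le1$. By this bound, the same bound in the earlier blocks, and (2.5.1), the frequency test is passed as well.

Lemma 2.4(b) now gives $\|X-g\|_{n_{k+1},L_k}\le6\delta_k/\kappa+\delta_k/8\le C\delta_k$. So $g\in\mathcal G_{k+1}$, and the lemma follows by induction. ∎

The last lemma will give the lower bounds. In the *normal linear case* we have $y_n=X_n-\theta_n+e_n$ with independent standard normal errors $e_n$.

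**LEMMA 2.7.** *In the normal linear case let $\theta_n=\sum_i\xi_iw_i(n)$, where $\sum_iw_i(n)^2<\infty$ and the $\xi_i$ are standard normal, independent of each other, of the errors and of the random numbers. Let $n_1<n_2<\cdots$ and $b_k>0$. Suppose that for each large $k$ some finite combination $w=\sum c_iw_i$ satisfies $w(n_k)=b_k$ and*
$$\sum_ic_i^2+\sum_{m<n_k}w(m)^2+9\sum_{j<k}\frac{w(n_j)^2}{b_j^2}\le1.\tag{2.7.1}$$
*Then, for every procedure, a.s. $|X_{n_k}-\theta_{n_k}|\ge\frac12b_k(\log k)^{1/2}$ for infinitely many $k$.*

PROOF. Take further independent standard normal variables $\zeta_j$, and put $V_j=\theta_{n_j}+b_j\zeta_j/3$. Let $\mathcal H_k$ be generated by the random numbers of the procedure, by $\theta_m-e_m$ for $m<n_k$, and by $V_j$ for $j<k$. Then $X_{n_k}$ is $\mathcal H_k$-measurable. The normal variable
$$\sum_ic_i\xi_i+\sum_{m<n_k}w(m)e_m-3\sum_{j<k}w(n_j)\zeta_j/b_j$$
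is uncorrelated with the normal variables generating $\mathcal H_k$, so it is independent of $\mathcal H_k$. It has variance at most one, and its covariance with $V_k$ is $b_k$. Hence, given $\mathcal H_k$, $V_k$ is normal with variance at least $b_k^2$.

The event $|V_k-X_{n_k}|\ge b_k(\log k)^{1/2}$ belongs to $\mathcal H_{k+1}$ and thus has conditional probability at least $1/k$ for large $k$. By Lévy's form of the Borel–Cantelli lemma it occurs infinitely often. Finally, a.s. $|\zeta_k|\le\frac32(\log k)^{1/2}$ for all large $k$. ∎

## 3. Results

Recall that the o-minimal structure is fixed and that $r$ is defined by (2.3).

**THEOREM 3.1.** *Given $K_2$ and $\sigma$, the procedure of Section 2 has the following property. Let the Assumption hold with some $K_1>0$, and let*
$$\theta_n=f(n)+s(n)+o(r(n)),$$
*where $f$ is any moderate trend and $s$ is any seasonal sequence. Then*
$$0<\liminf_{n\to\infty}\frac{\theta_n-X_n}{r(n)}\le\limsup_{n\to\infty}\frac{\theta_n-X_n}{r(n)}<\infty\qquad a.s.\tag{3.1.1}$$
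*In particular, a.s. $X_n-\theta_n\to0$, and $X_n\ge\theta_n$ for only finitely many $n$. If $f$ has at most polynomial growth, then $r(n)$ may be replaced by $(n^{-1}\log_2n)^{1/2}$.*

PROOF. By Proposition 2.3 some model and constant satisfy the hypotheses of Lemma 2.6. They occur infinitely often in the list, so a.s. some stage is never abandoned. By Lemmas 2.4 and 2.5, a.s. every stage has only finitely many blocks which are not quiet, and (2.5.1) holds for all large powers of two. Fix such an outcome and consider the last stage. Its model need not be the one given by Proposition 2.3.

The nonempty compact sets $\mathcal G_k$ decrease, so they have a common member $g$. By (2.4.1) and (M1), $h_g(n_{k+1})\le\frac54h_g(n_k)$, and hence $r_g(n_k)\le\frac54r_g(n_{k+1})$. On the other hand,
$$\delta_k=\max\Big\{2^{-k}\delta_0,\ \max_{1\le j\le k}2^{j-k}Br_{G_j}(n_j)\Big\}.$$
Using (2.4.1) again, we obtain
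$$\delta(m)\asymp r_g(m)\to0,\qquad|X_m-g(m)|\le12R\delta(m)\le1.\tag{3.1.2}$$
Put $\psi(t)=f(t)-\varepsilon(u_g(t)-t)$ and $\bar s=s-s_g$. Then $\psi$ is definable, $\bar s$ is seasonal, and
$$\theta_m-X_m=\psi(m)+\bar s(m)+o(1).$$

We first show that $\bar s=0$ and $\psi\to0$. The frequency test is always passed. So by (2.5.1) and (3.1.2), along the powers of two,
$$\sup_\omega\Big|\sum_{n/2\le m<n}M_m(X_m)e^{i\omega m}\Big|=o(n).\tag{3.1.3}$$
Let $p$ be the highest degree in $\bar s$, with $p=0$ if $\bar s=0$. If $|\psi(t)|/t^p\to\infty$, then $M_m(X_m)$ tends to $+\infty$ or to $-\infty$, contrary to (3.1.3). So $\psi(t)/t^p$ has a finite limit, and
$$\theta_m-X_m=m^p(q(m)+o(1))$$
for a real trigonometric polynomial $q$. By (2.1),
$$-M_m(X_m)q(m)\ge m^p(\kappa q(m)^2-o(1)).$$
By (3.1.3) the sum of the left side over $[n/2,n)$ is $o(n)$. Hence $q^2$ has mean value zero, and all coefficients of $q$ vanish. This means that $\bar s=0$ and $\psi\to0$.

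Since $u_g\ge t-1$ and $\psi\to0$, the function $u_g-u$ is eventually bounded. Therefore $r_g\sim r$, and $\delta(m)\asymp r(m)$.

The ratio $\psi/r$ has a limit in $[-\infty,\infty]$. If the limit is zero, we absorb $\psi$ in the term $o(r)$ and replace it by $0$. Otherwise $|\psi(t)|\ge ct^{-1/2}$ eventually for some $c>0$, and by (D1) $t\psi'/\psi$ has a limit in $[-1/2,0]$. Then eventually $\psi$ has constant sign, $|\psi|$ decreases, and $|\psi'|\le|\psi|/t$. Note that $L_k\le n_k/8$, and write $\psi_k=\psi(n_k)$. In either case, for large $k$ we have on $I_k$
$$\psi\in|\psi_k|Z_k,\qquad|\psi(m)|\ge\tfrac89|\psi_k|,\qquad|\theta_m-g(m)-\psi(m)|\le\delta_k/8.\tag{3.1.4}$$
Let $k$ also be so large that the block is quiet and $|X_m-\theta_m|\le1$ on it.

*Case 1: $|\psi_k|\le9R\delta_k$.* By (2.4.1) and (3.1.4), $g+\psi\in G_k+10R\delta_kZ_k$. By (2.5) some candidate lies between $\theta_m-3\delta_k/4$ and $\theta_m-\delta_k/4$ throughout $I_k$. By Lemma 2.4(a) it is never removed. With (3.1.2) this gives
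$$\delta_k/4\le\theta_m-X_m\le22R\delta_k.$$

*Case 2: $\psi_k<-9R\delta_k$.* Here $\theta_m\le G_k(m)-6R\delta_k$. By (2.5) some candidate lies between $G_k-4R\delta_k$ and $G_k-3R\delta_k$, and by Lemma 2.4(a) it is never removed. Thus $X_m\le g(m)-2R\delta_k$ throughout $I_k$. This contradicts $g\in\mathcal G_{k+1}$, so the case does not occur.

*Case 3: $\psi_k>9R\delta_k$.* The stage is not abandoned, so $X_m\le G_k(m)+R\delta_k$. Hence
$$\theta_m\ge G_k(m)+6R\delta_k\ge X_m+5R\delta_k.$$
Moreover $\theta_m-g(m)\ge\psi_k/2$. The function $x\mapsto\min\{\kappa x,x\}$ is increasing and has Lipschitz constant one, so (2.1) yields
$$-M_m(X_m)\ge\kappa\psi_k/2-|X_m-g(m)|.$$
Average over $I_k$, and use Lemma 2.4(b) and $g\in\mathcal G_{k+1}$. We get $\psi_k\le2(6+C)\delta_k/\kappa$. By (3.1.2) and (3.1.4), $\theta_m-X_m$ is at most a fixed multiple of $\delta_k$.

Altogether $\theta_m-X_m\asymp\delta(m)\asymp r(m)$, which is (3.1.1). ∎

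We now show that the rate, the growth condition and the restriction to countably many basic functions are all needed. For a fixed parameter, iterated logarithm lower bounds over all procedures go back to Farrell [9].

**THEOREM 3.2.** *Consider any procedure in the normal linear case.*

(i) *Let $f$ be any trend, and let $\theta_n=\xi(1+|f(n)|)$. For Lebesgue almost every $\xi$,*
$$\limsup_{n\to\infty}\frac{|X_n-\theta_n|}{\min\{r(n),1\}}\ge\frac14\qquad a.s.$$
*In particular, if $f$ is not moderate, then for almost every $\xi$, a.s. $X_n-\theta_n$ does not tend to zero.*

(ii) *There is an entire function $A$ with real coefficients such that, for $\theta_1=0$ and $\theta_n=A(1/\log n)$, $n\ge2$,*
$$\limsup_{n\to\infty}\frac{|X_n-\theta_n|}{(n^{-1}\log_2n)^{1/2}}=\infty\qquad a.s.$$

For $\xi\ne0$ the trend in (i) has rate asymptotic to $r$, by (D1). Thus knowing this trend up to the factor $\xi$ does not improve on the order in Theorem 3.1, except for a null set of $\xi$. The roots in (ii) converge, and the functions $A(1/\log t)$, $t\ge2$, are all definable in a single o-minimal structure with uncountably many basic functions (van den Dries and Miller [6]). So Theorem 3.1 fails for that structure.

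PROOF. (i) Put $w_0=1+|f|$ and $F(n)=1+\sum_{m<n}w_0(m)^2$. By (D1) and (2.4),
$$\lim\frac{(hw_0^2)'}{w_0^2}=\lim\frac{\log t}{\log u}+2\lim\frac{\log w_0}{\log u}\ge1,$$
because both limits are nonnegative and $u\asymp\max\{t,w_0\}$. As $w_0$ is eventually monotone, integration gives $F(n)\le2h(n)w_0(n)^2$ for large $n$.

Let $n_1=1$, and let $n_{k+1}$ be the least $n$ with $F(n)\ge19F(n_k)$. Put $b_k^2=w_0(n_k)^2/(2F(n_k))$, so that $b_k^2\ge1/(4h(n_k))$ for large $k$. For $w=b_kw_0/w_0(n_k)$ the left side of (2.7.1) is
$$\frac{F(n_k)+18\sum_{j<k}F(n_j)}{2F(n_k)}\le1.$$
So Lemma 2.7 applies when $\xi$ is standard normal. If $h$ is eventually bounded, it gives $\limsup|X_n-\theta_n|=\infty$.

If $h\to\infty$, then $w_0'/w_0=O(1/h)\to0$, and for large $n$ we have $u(n)\le F(n+1)\le3F(n)$. Hence $u(n_k)=O(57^k)$ and $\log k\ge\log_2u(n_k)-O(1)$. Lemma 2.7 now gives $\limsup|X_n-\theta_n|/r(n)\ge1/4$. In both cases (i) follows by Fubini's theorem.

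(ii) Take $w_i(1)=0$ and $w_i(n)=(\log n)^{-i}/i!$ for $n\ge2$ and $i\ge0$. The function $A(z)=\sum\xi_iz^i/i!$ is a.s. entire. Fix $d\ge1$, and let $P$ be the sum of the first $d$ Laguerre polynomials. Then $P(0)=d$ and $\int_0^\infty P(x)^2e^{-x}dx=d$.

Let $n_k=H^k$ with a large integer $H$, and let $b_k^2=d/(4n_k)$. For $n=n_k$ and $m\ge2$ put
$$x_m=(\log n)^2\Big(\frac1{\log m}-\frac1{\log n}\Big),\qquad w(m)=\frac{b_k}dP(x_m).$$
Then $w(n_k)=b_k$, and $w$ is a combination of $w_0,\dots,w_{d-1}$ with coefficients $O(b_k(\log n)^{2d})$. So the first term in (2.7.1) tends to zero.

We have $0\le x_m\le2\log(n/m)$ for $n^{1/2}\le m<n$, and $x_m=O((\log n)^2)$ for smaller $m$. By dominated convergence,
$$\frac1n\sum_{2\le m<n}P(x_m)^2\to\int_0^1P(-\log y)^2dy=d.$$
So the second term in (2.7.1) tends to $1/4$.

For $j=k-i$ we have $0\le x_{n_j}\le i(i+1)\log H$. The third term is therefore at most a constant depending on $d$ times
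$$\sum_{i\ge1}H^{-i}\big(1+i(i+1)\log H\big)^{2d},$$
and is less than $1/2$ if $H$ is large.

Since $\log k\sim\log_2n_k$, Lemma 2.7 shows that the upper limit in (ii) is a.s. at least $d^{1/2}/4$. This holds for every $d$, and Fubini's theorem gives (ii). ∎

EXAMPLE. Under the Assumption, the same procedure handles all of the following, with unknown real constants $a,b,c$.

1. For $\theta_n=an^b(\log n)^c$, and for any finite sum of such terms, the error has order $(n^{-1}\log_2n)^{1/2}$. One may add any real solution of a linear recurrence with constant coefficients whose characteristic roots lie in the closed unit disc.
2. For $\theta_n=a\exp(bn^c)$ with $a\ne0$, $b>0$ and $0<c<1$, the error has order $n^{-(1-c)/2}(\log n)^{1/2}$.
3. For $\theta_n=a\exp(n/(\log n)^2)$ with $a\neq0$, the error has order $(\log n)^{-1/2}$.

In contrast, in the normal linear case every procedure fails to track $\theta_n=a\exp(n/\log n)$ for almost every $a$.

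We finally return to the earlier settings. In the next corollary $a=0$ gives the drift condition of Isogai [12], which includes the fixed root of Anbar [1], while $a=1$ gives a trend of the type considered by Dupač [7]. The procedure is not told $a$.

**COROLLARY 3.3.** *Let the Assumption hold, and suppose that for some $a\ge0$*
$$\theta_{n+1}=(1+a/n)\theta_n+o(n^{-3/2}(\log_2n)^{1/2}).$$
*Then the procedure of Section 2 satisfies (3.1.1) with $r(n)=(n^{-1}\log_2n)^{1/2}$.*

PROOF. Put $\Pi_n=\prod_{j<n}(1+a/j)\asymp n^a$. Summing the increments of $\theta_n/\Pi_n$ from $n$ to infinity gives $\theta_n=c\Pi_n+o(r(n))$ for a constant $c$. By Stirling's series, $\Pi_n$ is a finite linear combination of the powers $n^{a-j}$, up to $O(n^{-1})$. So Theorem 3.1 applies. ∎

The roots themselves need not be given explicitly.

**COROLLARY 3.4.** *Let the Assumption hold with $M_n(x)=M(n,x)$, where $M(t,x)$ is an unknown definable function. If $\log(1+|\theta_n|)=o(n/\log n)$, then the procedure of Section 2 a.s. satisfies $X_n-\theta_n\to0$ and $X_n<\theta_n$ for all large $n$. If $\theta_n$ has at most polynomial growth, then a.s. $\theta_n-X_n\asymp(n^{-1}\log_2n)^{1/2}$.*

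PROOF. The set of $t$ for which $M(t,\cdot)$ has exactly one zero is definable. It contains all positive integers, so it contains a half-line. There the zero is a definable function $f(t)$ with $f(n)=\theta_n$. Since $f$ is eventually monotone, it inherits the growth bounds of $\theta_n$, and Theorem 3.1 applies. ∎

## References

[1] ANBAR, D. *A modified Robbins–Monro procedure approximating the zero of a regression function from below.* Ann. Statist., 5 (1977), 229–234.

[2] BELITSER, E. and SERRA, P. *Online tracking of a predictable drifting parameter of a time series.* arXiv:1306.0325.

[3] BIANCHIN, G. and VAN SCOY, B. *The internal model principle of time-varying optimization.* arXiv:2407.08037.

[4] COVER, T. M. *On determining the irrationality of the mean of a random variable.* Ann. Statist., 1 (1973), 862–871.

[5] VAN DEN DRIES, L. Tame topology and o-minimal structures. Cambridge University Press, 1998.

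[6] VAN DEN DRIES, L. and MILLER, C. *On the real exponential field with restricted analytic functions.* Israel J. Math., 85 (1994), 19–56.

[7] DUPAČ, V. *A dynamic stochastic approximation method.* Ann. Math. Statist., 36 (1965), 1695–1702.

[8] EICHHORN, B. H. and ZACKS, S. *Sequential search of an optimal dosage, I.* J. Amer. Statist. Assoc., 68 (1973), 594–598.

[9] FARRELL, R. H. *Asymptotic behavior of expected sample size in certain one sided tests.* Ann. Math. Statist., 35 (1964), 36–72.

[10] FREEDMAN, D. A. *On tail probabilities for martingales.* Ann. Probab., 3 (1975), 100–118.

[11] HORSTEIN, M. *Sequential transmission using noiseless feedback.* IEEE Trans. Inform. Theory, 9 (1963), 136–143.

[12] ISOGAI, E. *A stochastic approximation method approximating the roots of time varying regression functions.* Sci. Rep. Niigata Univ., Ser. A, 21 (1985).

[13] KURDYKA, K. and PARUSIŃSKI, A. *Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture.* Adv. Stud. Pure Math., 43 (2006), 137–177.

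[14] LI, B. and WEISS, G. *Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise.* arXiv:2611.12768.

[15] MÅRTENSSON, B. *The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization.* Systems Control Lett., 6 (1985), 87–91.

[16] OSTROVSKII, D. M. *Near-optimal and tractable estimation under shift-invariance.* arXiv:2411.03383.

[17] RUPPERT, D. *A new dynamic stochastic approximation procedure.* Ann. Statist., 7 (1979), 1179–1195.

[18] UOSAKI, K. *Some generalizations of dynamic stochastic approximation processes.* Ann. Statist., 2 (1974), 1042–1048.

[19] WILKIE, A. J. *Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function.* J. Amer. Math. Soc., 9 (1996), 1051–1094.

[20] WU, C. and SANTHANAM, N. *Prediction with eventual almost sure guarantees.* arXiv:2001.03710.
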